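# Limits of dual-based primal retrieval for cardinality-constrained data fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal retrieval solves a cardinality-constrained data-fitting problem by minimizing the misfit over a small cone selected from $M^*y$, where $M$ is the measurement operator and $y$ approximately solves the dual of a convex relaxation. Selection rules are known for finite dictionaries and for rank-one matrices. It is shown that they have no analogue for symmetric rank-one tensors of any fixed order $d\ge3$. If a rule depends on $M^*y$ alone, and its cones have less than a certain constant fraction of the ambient dimension, then there is a strictly complementary problem with at most two atoms on which retrieval can run forever, however fast the dual iterates converge. For nonnegative Fourier atoms with $N$ frequencies, the least workable dimension is exactly $N$. A rule that is told the scale of the problem escapes both bounds. For normalized $n\times n$ matrix problems with rank bound $k$ and a small dual spectral gap $\delta$, the worst-case dual accuracy needed for exact feasibility is also determined. It is of order $\delta^3$ for rank budgets below $2k$, and of order $\delta^2$ for budgets from $2k$ to below $n/2$. For positive semidefinite matrices it remains $\delta^3$. These lower bounds apply to every rule that builds a convex set from one dual point and all data except the observations.

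**Keywords:** convex analysis, primal retrieval, lower bounds, low-rank optimization, tensors

## 1 Introduction

Suppose that observations $b$ are to be explained by a few elements of a compact dictionary $\mathcal A$ whose convex hull contains the origin. The task is to

$$\text{find } x \text{ such that } f(b-Mx)\le\alpha \text{ and } \operatorname{card}_{\mathcal A}(x)\le k. \tag{P}$$

Here $f$ is convex and $L$-smooth, $M$ is linear, and $\operatorname{card}_{\mathcal A}(x)$ is the least number of atoms of which $x$ is a nonnegative combination.

Fan, Fang, and Friedlander [6] solve (P) without iterating on $x$. An arbitrary method is run on the dual of a convex relaxation. At each iterate $y$, an *atom identifier* turns $M^*y$ into a small cone, and the misfit is minimized over that cone. The process stops when the misfit is at most $\alpha+\epsilon$.

They give identifiers for two kinds of dictionary. Suppose that the dual suboptimality decays like $t^{-p}$. For a finite dictionary with nondegeneracy margin $\delta$, keeping the top $k$ atoms leads to termination with $\epsilon=0$ in $O(\delta^{-2/p})$ iterations. For rank-one matrices, a truncated singular value decomposition (SVD) leads to termination with $\epsilon>0$ in $O(\epsilon^{-4/p})$ iterations [6, Corollaries 9 and 15]. They leave open the design of identifiers for other dictionaries.

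We study how far this scheme can be pushed, both in scope and in speed.

### 1.1 Approach

Our main result answers the open question negatively for identifiers that, like those of [6], are functions of $M^*y$. For symmetric tensors of fixed order $d\ge3$ over $\mathbb R^n$, an identifier that terminates on all strictly complementary problems with at most two atoms must return cones of dimension $\Omega(n^d)$; see Theorem 11. Up to a constant depending on $d$, it does no better than ignoring the dual iterate and returning the whole space. For matrices, dimension $k^2$ suffices. For Fourier atoms we find the least dimension exactly; see Theorem 10.

The obstruction is a sequence of collisions. Two exposed atoms merge into one while a third becomes exposed, and this repeats many times. Only two atoms are exposed at any stage, but an identifier that is correct at every stage must retain one more dimension after each collision.

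These are worst-case results. The two atoms can be close together, the dual certificate can be flat near them, and the identifier does not know the size of the signal. The last restriction is necessary: Proposition 13 gives a $k$-atom rule for every compact dictionary once the scale is known.

For matrices with a dual spectral gap, we show that the identifier of [6] already terminates with $\epsilon=0$, and that the dual accuracy it needs is optimal up to an absolute constant. Table 1 gives the worst-case iteration counts when the retrieved matrix may have rank $K$.

| Atoms | Rank budget | Iterations |
|---|---|---|
| $uv^T$ | $k\le K<2k$ | $\Theta(\delta^{-3/p})$ |
| $uv^T$ | $2k\le K$ | $\Theta(\delta^{-2/p})$ |
| $vv^T$ | $k\le K$ | $\Theta(\delta^{-3/p})$ |

**Table 1.** Optimal worst-case counts for normalized $n\times n$ problems with $\epsilon=0$, small gap $\delta$, and $K<n/2$. Constants may depend on $p$ and, in the first row, on $k$. See Corollary 7.

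## 2 Related work

Friedlander and Macêdo [8] recover a low-rank primal solution from an exact dual solution. Ding et al. [5] treat approximate dual solutions of regular semidefinite programs. They show that dual suboptimality $\Delta$ gives primal error $O(\sqrt\Delta)$, and our estimate (4) adapts their approximate-complementarity argument. Their equality constraints rule out exact feasibility in general, whereas the misfit constraint in (P) leaves room to rescale. Least-squares fitting over the rank-$2k$ tangent space is familiar from matrix completion [2]. We are not aware of earlier lower bounds that cover all identifiers.

For nonnegative super-resolution, Chrétien, Thompson, and Toader [3] bound the movement of individual peaks of a dual certificate under perturbation, assuming nonzero curvature. Our question is which peaks can be discarded. Certificates that flatten as spikes coalesce are central to the work of Denoyelle, Duval, and Peyré [4], and we use the same geometry. Our negative results are similar in spirit to Bakushinskii's theorem [1] that regularizing an ill-posed problem requires knowledge of the noise level. The rule in §5.4 borrows the band-exclusion idea of Fannjiang and Liao [7].

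## 3 Preliminaries

We use the relaxation and dual called (P$_2$) and (D$_2$) in [6]:

$$\min_{x\in\tau\operatorname{conv}\mathcal A} f(b-Mx),\qquad \min_y\ \psi(y):=f^*(y)-\langle b,y\rangle+\tau\sigma(M^*y),$$

where $\sigma(z)=\max_{a\in\mathcal A}\langle a,z\rangle$. The atoms that attain this maximum are *exposed* by $z$, and form the set $\mathcal E(z)$.

Let $x^*$ solve the relaxation, and assume throughout that $f(b-Mx^*)\le\alpha$. The dual solution is $y^*=\nabla f(b-Mx^*)$. We write

$$z^*=M^*y^*,\qquad \lambda=\sigma(z^*),\qquad \Delta(y)=\psi(y)-\psi(y^*).$$

Optimality of $x^*$ is equivalent to $x^*\in\tau\operatorname{conv}\mathcal E(z^*)$.

**Definition 1 (Instances).** An instance is *normalized* if $\tau=L=1$, $\max_{a\in\mathcal A}\|Ma\|\le1$, and $0<\lambda\le1$. It is *strictly complementary with at most $k$ atoms* if $\lambda>0$, the set $\mathcal E(z^*)$ has at most $k$ elements, and $x^*$ is a positive combination of all of them.

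Any instance with $\lambda>0$ can be normalized by rescaling $x$, the residual, and $f$.

**Definition 2 (Identifiers).** A *blind identifier of dimension $D$* maps $z=M^*y$ to a set $E(z)$ whose span has dimension at most $D$. An *informed identifier with budget $K$* returns a convex set whose elements have cardinality at most $K$. It may use $y$, $\psi(y)$, $\Delta(y)$, and all problem data and parameters except $b$. An identifier *succeeds* at $y$ if its output contains a point $x$ with $f(b-Mx)\le\alpha+\epsilon$.

Retrieval stops at the first success. No continuity or computability is required of an identifier. Both identifiers of [6] are blind, and both are invariant under positive scaling of $z$.

**Lemma 3 (Dual suboptimality).** *If $L=1$, then*

$$\Delta(y)\ge\tfrac12\|y-y^*\|^2+\tau\sigma(M^*y)-\langle x^*,M^*y\rangle,$$

*with equality when $f=\frac12\|\cdot\|^2$.*

**Lemma 4 (Rescaling).** *For a normalized instance and any $h$, the point $x=(1+\lambda/2)(x^*-h)$ satisfies*

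$$f(b-Mx)\le\alpha-\tfrac14\lambda^2+\tfrac32\max\{\langle z^*,h\rangle,0\}+\tfrac94\|Mh\|^2.$$

All of our hard instances are *planted*, as follows. Choose an injective $M$, a vector $y^*$, and a point $x^*\in\tau\operatorname{conv}\mathcal E(M^*y^*)$. Set

$$f=\tfrac12\|\cdot\|^2,\qquad b=Mx^*+y^*,\qquad \alpha=\tfrac12\|y^*\|^2. \tag{1}$$

Then $(x^*,y^*)$ is the unique optimal pair. By the triangle inequality,

$$f(b-Mx)\le\alpha+\epsilon\quad\Longrightarrow\quad\|M(x-x^*)\|^2\le8(\alpha+\epsilon). \tag{2}$$

## 4 Primal retrieval for spectral atomic sets

We consider two dictionaries of $n\times n$ matrices, built from unit vectors $u,v$. The *asymmetric* set is $\{uv^T\}$. The *symmetric* set is $\{vv^T\}\cup\{0\}$, within the space of symmetric matrices. Let $s_1(Z)\ge s_2(Z)\ge\cdots$ be the singular values of $Z$ in the first case and its eigenvalues in the second.

For $0<\delta\le\lambda\le1$, let $\mathcal I(k,\lambda,\delta)$ be the class of normalized instances with

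$$s_1(Z^*)=\lambda,\qquad s_{k+1}(Z^*)\le\lambda-\delta.$$

Put $\nu=\lambda^2+\epsilon$. Given $Z=M^*y$, let $P$ and $Q$ project onto the top $k$ left and right singular vectors of $Z$. In the symmetric case, $P=Q$ projects onto the top $k$ eigenvectors. The cone of [6] is $E_k(Z)=\{PXQ\}$, where $X\succeq0$ in the symmetric case. In the asymmetric case we also use the tangent space

$$T_k(Z)=\{PA+BQ\mid A,B\in\mathbb R^{n\times n}\}.$$

Its elements have rank at most $2k$ and need $O(nk)$ storage.

**Theorem 5 (Sufficient accuracy).** *For every instance in $\mathcal I(k,\lambda,\delta)$ and every $\epsilon\ge0$:*

a) *$E_k$ succeeds whenever $\Delta(y)\le\delta\min\{\delta,\nu\}/108$;*

b) *for the asymmetric set, $T_k$ succeeds whenever $\Delta(y)\le\delta^2/32$.*

Thus retrieval reaches exact feasibility in finite time, even though a truncated SVD may never contain the optimal atoms [6, Example 12]. The next result shows that both thresholds are sharp.

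**Theorem 6 (Necessary accuracy).** *Let $k\le K<n/2$ and $\nu\le1/32$, and fix an informed identifier with budget $K$. For each of the following bounds, there are a least-squares instance in $\mathcal I(k,\lambda,\delta)$ and a point $y$ satisfying the bound at which the identifier fails:*

a) *$\Delta(y)\le2\delta^2$;*

b) *$\Delta(y)\le900\,\delta\nu/\kappa$, where $\kappa=1$ for the symmetric set, and $\kappa=(2k-K)/k$ for the asymmetric set with $K<2k$.*

### 4.1 Iteration complexity

An oracle that promises only $\Delta(y^{(t)})\le t^{-p}$ may repeat the point $y$ of Theorem 6 for all $t\le\Delta(y)^{-1/p}$. The two theorems therefore give matching bounds.

**Corollary 7.** *Assume the hypotheses of Theorem 6 and an oracle of this kind. The least worst-case iteration count on $\mathcal I(k,\lambda,\delta)$, over informed identifiers with budget $K$, is*

- *$\Theta(\delta^{-2/p})$ for the asymmetric set with $K\ge2k$;*
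- *$\Theta\big((\delta\min\{\delta,\lambda^2+\epsilon\})^{-1/p}\big)$ in all other cases.*

*The constants depend only on $p$ and, in the second case, on $\kappa$.*

For $K=k$ we have $\kappa=1$. Table 1 is the case $\epsilon=0$, $\lambda=\delta$.

## 5 Primal retrieval for other atomic sets

We say that a blind identifier *stalls* if, for every $\epsilon\ge0$, there is an instance with the following two properties.

1. It has $M=I$ and $f=\frac12\|\cdot\|^2$, and it is strictly complementary with at most two atoms.
2. For every sequence $\eta_t>0$, there are points $y^{(t)}\to y^*$ with $\Delta(y^{(t)})\le\eta_t$ at none of which the identifier succeeds.

The instance is fixed before the rate $\eta_t$ is chosen, so a faster convergence guarantee cannot remove the failure.

### 5.1 Colliding atoms

**Definition 8 (Collision).** For $r>0$, let $\Omega=\{\zeta\in\mathbb C^N\mid\zeta_1=0,\ \max_j|\zeta_j|<r\}$. A *collision of order $N$* consists of directions $z_\zeta$ and smooth curves $a_\zeta:(-r,r)\to\mathcal A$, indexed by $\zeta\in\Omega$, such that:

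1. $z_\zeta$ is continuous in $\zeta$, and $a_\zeta(t)$ and all its $t$-derivatives are jointly continuous in $(\zeta,t)$;
2. $\sigma(z_\zeta)=1$ and $\mathcal E(z_\zeta)=\{a_\zeta(\zeta_j)\mid\zeta_j\text{ is real}\}$;
3. $a_0(0),a_0'(0),\dots,a_0^{(N-1)}(0)$ are linearly independent.

**Proposition 9.** *If $\mathcal A$ has a collision of order $N$, then every blind identifier of dimension less than $N$ stalls.*

The dual points in the proof all satisfy $\sigma(y)=1$. The same instances and points therefore serve for the gauge-penalized relaxation (P$_1$) of [6] with unit weight, in which $\tau$ is not a parameter.

### 5.2 Fourier atoms

Let $\mathcal A$ consist of the origin and the points

$$a(t)=(1,\cos t,\sin t,\dots,\cos Nt,\sin Nt),\qquad t\in\mathbb R.$$

The *peak identifier* returns the cone generated by the atoms at all local maximizers of $t\mapsto\langle a(t),z\rangle$. It returns $\{0\}$ if this function is constant.

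**Theorem 10 (Fourier atoms).** *Every blind identifier of dimension less than $N$ stalls. The peak identifier has dimension at most $N$. On every instance with $\lambda>0$ and finitely many exposed atoms, it succeeds with $\epsilon=0$ at all $y$ near $y^*$.*

Even when the solution has two spikes, no blind rule improves on keeping every peak.

### 5.3 Symmetric tensors

Let $\mathcal A=\{\pm u^{\otimes d}\mid u\in\mathbb R^n,\ \|u\|=1\}$. The gauge of this set is the symmetric tensor nuclear norm, and its span has dimension $\binom{n+d-1}{d}$.

**Theorem 11 (Tensors).** *Let $d\ge3$, $\ell\ge1$, and $n\ge(\ell+2)(2\ell+3)$. Every blind identifier of dimension less than*

$$N=\sum_{j=0}^{2d}\binom{\ell}{j}$$

*stalls. For fixed $d$ and the largest admissible $\ell$, we have $N=(1+o(1))\,n^d/(2^d(2d)!)$ as $n\to\infty$.*

The bound also limits cardinality budgets and rules with memory.

**Corollary 12.** *In the setting of Theorem 11:*

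a) *Every blind identifier that returns convex cones of tensors of cardinality at most $K<N/n$ stalls. On the other hand, every symmetric tensor has cardinality at most $2^{d-1}n^{d-1}$.*

b) *Suppose that a rule may use $t$ and all of $M^*y^{(1)},\dots,M^*y^{(t)}$, and returns sets whose spans have dimension at most $D$. If $TD<N$, then there is a fixed instance as above on which arbitrarily accurate dual points make its first $T$ iterations fail.*

By part (a), the least budget that works for two-atom solutions is $\Theta(n^{d-1})$, which is the order of the budget needed to represent every tensor.

### 5.4 Retrieval with known scale

The instances of Proposition 9 use a large $\tau$. The following rule shows that this cannot be avoided. Given $y\ne0$, put

$$\rho=\frac{\sigma(M^*y)^2}{10\|y\|}.$$

For $j=1,\dots,k$, let $a_j$ maximize $\langle a,M^*y\rangle$ over the atoms with $\|M(a-a_i)\|\ge\rho$ for all $i<j$. Stop early if there is no such atom, and return the cone generated by the chosen atoms.

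**Proposition 13.** *For any compact dictionary and any normalized instance with at most $k$ exposed atoms, this rule succeeds with $\epsilon=0$ at all $y$ near $y^*$.*

We make no claim about the cost of the maximizations or the size of the neighborhood.

## 6 Conclusion

On matrices with a dual spectral gap, the truncated SVD needs the least dual accuracy possible for its rank budget, up to a constant. In the asymmetric case, doubling the budget recovers the exponent known for finite dictionaries, and further increases below $n/2$ do not improve it. On Fourier and tensor dictionaries, no small identifier based on $M^*y$ alone terminates on all strictly complementary problems. An extension of [6] to these dictionaries must use side information or stronger assumptions.

Two questions remain. One is the exact fraction of the ambient dimension that blind identifiers need for tensors. The other is the optimal dual accuracy for informed identifiers on these two dictionaries.

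## References

1. A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24, 1984.
2. J. Bauch, B. Nadler, and P. Zilber. Rank $2r$ iterative least squares: efficient recovery of ill-conditioned low rank matrices from few entries. *SIAM J. Math. Data Sci.* 3, 2021.
3. S. Chrétien, A. Thompson, and B. Toader. The dual approach to non-negative super-resolution: perturbation analysis and $\ell_1$ data fidelity. arXiv:2007.02708.
4. Q. Denoyelle, V. Duval, and G. Peyré. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.* 23, 2017.
5. L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.* 31, 2021.
6. Z. Fan, H. Fang, and M. P. Friedlander. Cardinality-constrained structured data-fitting problems. arXiv:2107.11373.
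7. A. Fannjiang and W. Liao. Coherence pattern-guided compressive sensing with unresolved grids. *SIAM J. Imaging Sci.* 5, 2012.
8. M. P. Friedlander and I. Macêdo. Low-rank spectral optimization via gauge duality. *SIAM J. Sci. Comput.* 38, 2016.
9. S. G. Krantz and H. R. Parks. *A Primer of Real Analytic Functions.* Second edition, Birkhäuser, 2002.

# Appendix

## A Proofs of Lemmas 3 and 4

For Lemma 3, write

$$\psi(y)=\big[f^*(y)-\langle b-Mx^*,y\rangle\big]+\big[\tau\sigma(M^*y)-\langle x^*,M^*y\rangle\big].$$

The first bracket is 1-strongly convex and is minimized at $y^*$. For least squares it equals $\frac12\|y-y^*\|^2$ plus a constant. The second bracket is nonnegative and vanishes at $y^*$. Subtracting $\psi(y^*)$ gives the result.

For Lemma 4, put $s=\lambda/2\le1/2$, so that $x-x^*=sx^*-(1+s)h$. We have $\langle z^*,x^*\rangle=\lambda$ and $\|Mx^*\|\le1$. By smoothness,

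$$\begin{aligned}f(b-Mx)&\le\alpha-\langle z^*,x-x^*\rangle+\tfrac12\|M(x-x^*)\|^2\\&\le\alpha-s\lambda+(1+s)\langle z^*,h\rangle+s^2+(1+s)^2\|Mh\|^2.\end{aligned}$$

Finally, $s^2-s\lambda=-\lambda^2/4$. ∎

## B Proof of Theorem 5

In both parts, $\Delta:=\Delta(y)\le\delta^2/32$. Lemma 3 and Weyl's inequality give

$$\|Z-Z^*\|_2\le\|y-y^*\|\le\delta/4,\qquad s_1(Z)-s_{k+1}(Z)\ge\delta/2. \tag{3}$$

Write $X^*=\sum_ic_iu_iv_i^T$ as a convex combination of exposed atoms, with $u_i=v_i$ in the symmetric case. Then $Z^*v_i=\lambda u_i$ and $(Z^*)^Tu_i=\lambda v_i$. Put

$$\xi_i=\|P^\perp u_i\|,\qquad\chi_i=\|Q^\perp v_i\|,\qquad\omega=\tfrac12\sum_ic_i(\xi_i^2+\chi_i^2).$$

Splitting $Z=PZQ+P^\perp ZQ^\perp$ and using the arithmetic–geometric mean inequality gives

$$u_i^TZv_i\le s_1(Z)-\tfrac12\big(s_1(Z)-s_{k+1}(Z)\big)(\xi_i^2+\chi_i^2).$$

Lemma 3 gives $s_1(Z)-\langle X^*,Z\rangle\le\Delta$. With (3), this yields

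$$\omega\le2\Delta/\delta. \tag{4}$$

Define

$$G=P^\perp X^*Q^\perp,\qquad H=X^*-PX^*Q=P^\perp X^*+X^*Q^\perp-G.$$

Then $\|G\|_*\le\sum_ic_i\xi_i\chi_i\le\omega$ and $\|H\|_*\le\sum_ic_i(\xi_i+\chi_i)\le2\sqrt\omega$. By normalization, the same bounds hold for $\|MG\|$ and $\|MH\|$. The singular-vector equations give

$$\langle Z^*,H\rangle=2\lambda\omega-\langle Z^*,G\rangle.$$

**(a)** In the asymmetric case, $|\langle Z^*,G\rangle|\le\lambda\omega$.

In the symmetric case, $G\succeq0$ and $\operatorname{tr}G=\omega$. The matrix $s_1(Z)I-Z$ is positive semidefinite and commutes with $P$, so

$$\langle s_1(Z)I-Z,G\rangle\le\langle s_1(Z)I-Z,X^*\rangle\le\Delta.$$

By (3), $\langle Z^*,G\rangle\ge(\lambda-\delta/2)\omega-\Delta\ge-\Delta$.

In both cases, therefore, $\langle Z^*,H\rangle\le6\Delta/\delta$. Lemma 4 with $h=H$ gives a point of $E_k(Z)$ whose misfit is at most

$$\alpha-\lambda^2/4+27\Delta/\delta.$$

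This is at most $\alpha+\epsilon$ when $\Delta\le\delta\nu/108$.

**(b)** We have $X^*-G=PX^*+P^\perp X^*Q\in T_k(Z)$, and $\omega\le\lambda/16$ by (4). Lemma 4 with $h=G$ gives misfit at most

$$\alpha+\lambda^2\big(-\tfrac14+\tfrac3{32}+\tfrac9{1024}\big)<\alpha.\qquad∎$$

## C Proof of Theorem 6

Each part uses a family of planted instances (1) that present identical inputs to the identifier. In particular, $\Delta(y)$ and $\psi(y)=\Delta(y)-\alpha$ are constant over the family.

Let $E$ be the common output and $\mathcal L$ its span. The minors of order $K+1$ vanish on the convex set $E$, hence on its affine hull, and hence by homogeneity on $\mathcal L$. So every matrix in $\mathcal L$ has rank at most $K$. With Frobenius distances and independent uniform signs, we also have

$$\sum_i\operatorname{dist}(A_i,\mathcal L)^2=\mathbb E\operatorname{dist}\Big(\sum_i\pm A_i,\ \mathcal L\Big)^2. \tag{5}$$

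**(a)** Let $M(X)=(X,\operatorname{tr}X)/\sqrt2$ and $y=\sqrt2\,(0,\lambda)$. For $i=1,\dots,n$, plant

$$X^*=e_ie_i^T,\qquad y^*=\sqrt2\,(\delta e_ie_i^T,\ \lambda-\delta).$$

Then $Z^*=(\lambda-\delta)I+\delta e_ie_i^T$, so the instance lies in $\mathcal I(k,\lambda,\delta)$. Also $\alpha=\delta^2+(\lambda-\delta)^2\le\lambda^2$, and Lemma 3 gives $\Delta(y)=2\delta^2$.

By (2), success requires $\operatorname{dist}(X^*,\mathcal L)^2\le16\nu\le1/2$. But $\sum_i\pm e_ie_i^T$ has $n$ unit singular values. By (5) and the Eckart–Young theorem, some $i$ has $\operatorname{dist}(e_ie_i^T,\mathcal L)^2\ge(n-K)/n>1/2$.

**(b)** If $300\nu/\kappa>1/2$, then $900\delta\nu/\kappa\ge2\delta^2$ and part (a) applies. Otherwise, choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=300\nu/\kappa$. Let $P_0$ project onto $\operatorname{span}\{e_1,\dots,e_k\}$, and set

$$Z=(\lambda-\delta)I+\delta P_0,\qquad M(X)=\big(X,\ \langle Z,X\rangle/\lambda\big)/\sqrt2,\qquad y=\sqrt2\,(0,\lambda).$$

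For $i\le k$ and a unit vector $w\in\ker P_0$, let $v=e_i\cos\theta+w\sin\theta$ and $P_v=P_0-e_ie_i^T+vv^T$. Plant

$$X^*=\tfrac12vv^T+\tfrac1{2k}P_v,\qquad y^*=\sqrt2\,\big(\delta(P_v-P_0),\ \lambda\big).$$

Then $M^*y=Z$ and $Z^*=(\lambda-\delta)I+\delta P_v$, so the instance lies in $\mathcal I(k,\lambda,\delta)$. Let $c=\frac12+\frac1{2k}$. Since $\|P_v-P_0\|_F^2=2\sin^2\theta$, we have

$$\alpha=\lambda^2+2\delta^2\sin^2\theta\le2\lambda^2,\qquad\Delta(y)=(2\delta^2+c\delta)\sin^2\theta\le900\,\delta\nu/\kappa.$$

By (2), success requires $\operatorname{dist}(X^*,\mathcal L)^2\le32\nu$. Because $\kappa\sin^2\theta/8>32\nu$, it suffices to find an instance with $\operatorname{dist}(X^*,\mathcal L)^2\ge\kappa\sin^2\theta/8$.

In the asymmetric case, let $A_i=e_ie_{k+i}^T+e_{k+i}e_i^T$ for $i\le k$. The matrix $\sum_i\pm A_i$ has $2k$ unit singular values. By (5), some $i$ has $\operatorname{dist}(A_i,\mathcal L)^2\ge\kappa$. The two solutions with $w=\pm e_{k+i}$ differ by $2c\sin\theta\cos\theta\,A_i$. One of them therefore has squared distance from $\mathcal L$ at least $c^2\kappa\sin^2\theta\cos^2\theta\ge\kappa\sin^2\theta/8$.

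In the symmetric case, $E$ is a convex set of positive semidefinite matrices. Their ranges lie in the range of any relative interior point of $E$, which has dimension at most $K$. Since $n>K+k$, we can choose $w\in\ker P_0$ orthogonal to that range. Then $\operatorname{dist}(X^*,\mathcal L)\ge\|X^*w\|=c\sin\theta\ge\frac12\sin\theta$. ∎

## D Proof of Proposition 9

Enlarge each value $E(z)$ to a subspace $V(z)$ of dimension exactly $N-1$. For $\zeta\in\Omega$, let $\mathcal V(\zeta)$ be the set of limits of $V(z_{\zeta^l})$, in the Grassmannian, along sequences $\zeta^l\to\zeta$ in $\Omega$. The Grassmannian is compact, so $\mathcal V(\zeta)$ is nonempty. A diagonal argument gives the following closure property:

$$\text{if }\zeta^l\to\zeta\text{ and }V_l\in\mathcal V(\zeta^l),\text{ then a subsequence of }V_l\text{ converges to a member of }\mathcal V(\zeta). \tag{6}$$

Call $\zeta$ *simple* if its real entries take at most two values. We first show that the following statement is false:

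$$\text{for every simple }\zeta,\text{ every }V\in\mathcal V(\zeta)\text{ contains }\mathcal E(z_\zeta). \tag{7}$$

Assume (7). We prove the following claim by induction on $j=1,\dots,N$.

> If $\zeta_1=\dots=\zeta_j=0$, then some $V\in\mathcal V(\zeta)$ contains $a_\zeta^{(i)}(0)$ for all $0\le i<j$.

By (6) and continuity, it suffices to prove the claim when the remaining entries of $\zeta$ are nonreal. For $j=1$, such a $\zeta$ is simple and (7) applies.

Suppose that the claim holds for $j$. Let $\zeta$ have its first $j+1$ entries zero and the others nonreal. Replace entry $j+1$ by a small real number $s\ne0$ to obtain a simple point $\zeta^s$. By the induction hypothesis, some $V_s\in\mathcal V(\zeta^s)$ contains $a_{\zeta^s}^{(i)}(0)$ for all $i<j$. By (7), it also contains $a_{\zeta^s}(s)$. It therefore contains

$$\frac{j!}{s^j}\Big(a_{\zeta^s}(s)-\sum_{i<j}\frac{s^i}{i!}\,a_{\zeta^s}^{(i)}(0)\Big).$$

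By Taylor's formula and joint continuity, this vector tends to $a_\zeta^{(j)}(0)$ as $s\to0$. Applying (6) proves the claim for $j+1$.

For $j=N$, the claim places $N$ independent vectors in a space of dimension $N-1$. Hence (7) is false.

There are thus a direction $z^*=z_\zeta$ that exposes at most two atoms, and a sequence $z_l=z_{\zeta^l}\to z^*$, such that $V(z_l)$ converges to a subspace $V$ that misses one of these atoms. Choose $\bar x\notin V$ to be a convex combination of the exposed atoms with positive weights. For some $\rho>0$ and all large $l$, we have $\operatorname{dist}(\bar x,V(z_l))\ge\rho$.

Plant the instance (1) with $M=I$, $y^*=z^*$, and $x^*=\tau\bar x$. The value of $\alpha$ does not depend on $\tau$, so we can choose $\tau$ with $\tau^2\rho^2>8(\alpha+\epsilon)$. By (2), the identifier fails at $y=z_l$ for all large $l$. Since $\psi$ is continuous, $\Delta(z_l)\to0$, and a subsequence meets any prescribed rate. ∎

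## E Proof of Theorem 10

Take $r=1$ and $a_\zeta=a$, and define $z_\zeta$ by

$$\langle a(t),z_\zeta\rangle=1-\prod_{j=1}^N\big|e^{\mathrm it}-e^{\mathrm i\zeta_j}\big|^2.$$

The right-hand side is a real trigonometric polynomial of degree at most $N$. It is at most 1, with equality exactly when $t$ is congruent modulo $2\pi$ to a real entry $\zeta_j$. A nonzero trigonometric polynomial of degree at most $N$ has no zero of order greater than $2N$, so $a(0),\dots,a^{(2N)}(0)$ are independent. This is a collision of order $N$, and Proposition 9 applies.

A nonconstant trigonometric polynomial of degree at most $N$ has at most $N$ local maximizers per period. If $z^*$ exposes finitely many atoms, then each is an isolated maximizer, and so is a limit of local maximizers for $z$ as $z\to z^*$. The returned cones therefore contain points that tend to $x^*$. Since $\langle z^*,x^*\rangle=\tau\lambda>0$, the point $(1+s)x^*$ has misfit strictly below $\alpha$ for small $s>0$. Success follows by continuity. ∎

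## F Proofs of Theorem 11 and Corollary 12

We use two classical results.

*Descartes' rule.* The number of positive zeros of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes among its nonzero coefficients.

*Weierstrass preparation* [9]. Let $\phi(t,w)$ be real analytic near $(0,w_0)$, with $\phi(t,w_0)=t^q(1+O(t))$. Then, near that point,

$$\phi(t,w)=U(t,w)\Big(t^q+\sum_{i<q}c_i(w)t^i\Big),$$

where $U$ and the $c_i$ are real analytic, $U>0$, and $c_i(w_0)=0$.

We identify a symmetric tensor $z$ with the form $u\mapsto\langle z,u^{\otimes d}\rangle$, and construct a collision of order $N$ in four steps. The first uses the standard device of repeated squaring to expose a curve of atoms with a large span.

**Step 1: an exposed curve.** Let

$$S=\{0,1,2^{\ell+1}\}\cup\{2^i,\ 2^i+1\mid1\le i\le\ell\},\qquad|S|=2\ell+3.$$

Every $j\ge2$ in $S$ is a sum of two smaller elements of $S$. Let $\mathcal H$ be the space of symmetric matrices indexed by $S$ whose $(j,j')$ entry depends only on $j+j'$, with the Frobenius norm. Since $\dim\mathcal H\le(\ell+2)(2\ell+3)\le n$, we may regard $\mathcal H$ as a subspace of $\mathbb R^n$.

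The space $\mathcal H$ contains the rank-one matrices $X(t)=(t^{j+j'})_{j,j'\in S}$, $t\in\mathbb R$. It also contains $X_\infty$, whose only nonzero entry is a 1 in the last diagonal position.

Up to scaling, these are all of its rank-one matrices. Indeed, let $vv^T\in\mathcal H$.

- If $v_0\ne0$, scale so that $v_0=1$. The relations $v_0v_{j+j'}=v_jv_{j'}$ give $v_j=v_1^j$ by induction.
- If $v_0=0$, then $v_{2^i}^2=v_0v_{2^{i+1}}=0$ for $0\le i\le\ell$. Hence $v_{2^i+1}^2=v_2v_{2^{i+1}}=0$ for $1\le i\le\ell$, and only the last coordinate remains.

For $u\in\mathbb R^n$ with orthogonal projection $X$ onto $\mathcal H$, define

$$F(u)=\|u\|^d-\operatorname{tr}X^d.$$

Comparing the $d$-norm and the 2-norm of the eigenvalues of $X$ shows that $F\ge0$. Because $d\ge3$, the nonzero zeros of $F$ are exactly the positive multiples of $X(t)$ and $X_\infty$, together with their negatives when $d$ is even.

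We claim that the Hessian of $F$ at $X(1)$ is positive definite on

$$\mathcal N=\operatorname{span}\{X(1),X'(1)\}^\perp\subset\mathbb R^n.$$

For $u$ near $X(1)$, let $\mu\ge1$ be the largest eigenvalue of $X$, and put $\varrho^2=\|u\|^2-\mu^2$. Then

$$F(u)\ge(\mu^2+\varrho^2)^{d/2}-\mu^d-\varrho^d\ge\tfrac d2\mu^{d-2}\varrho^2-\varrho^d\ge\varrho^2.$$

The number $\varrho$ is the distance from $u$ to the manifold of positive semidefinite rank-one matrices. Any null direction of the Hessian therefore lies in $\mathcal H$ and is tangent to this manifold, so it has entries $g_j+g_{j'}$ for some vector $g$. Membership in $\mathcal H$ gives $g_0+g_{j+j'}=g_j+g_{j'}$ whenever $j,j',j+j'\in S$. By induction, $g_j=g_0+j(g_1-g_0)$. The direction thus lies in $\operatorname{span}\{X(1),X'(1)\}$, which proves the claim.

**Step 2: polynomials on the curve.** Let $\Lambda_0$ be the set of sums of at most $2d$ distinct elements of $\{2,4,\dots,2^\ell\}$, including the empty sum. It consists of $N$ even numbers. Put

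$$\Lambda=\Lambda_0\cup(\Lambda_0+1)\cup\{d\,2^{\ell+2}\},\qquad W=\operatorname{span}\{t^j\mid j\in\Lambda\}.$$

Then $\dim W=2N+1$. In increasing order, the elements of $\Lambda$ alternate in parity, beginning with 0 and ending with an even number.

Each $j\in\Lambda$ is a sum of exactly $2d$ elements of $S$, with repetition allowed. Hence some product of $d$ entries of $X$ equals $t^j$ at $X(t)$. Fix one such product for each $j$ and extend linearly. This assigns to each $h\in W$ a form $H_h$ of degree $d$ on $\mathbb R^n$ with $H_h(X(t))=h(t)$. The value $H_h(X_\infty)$ is the coefficient of $t^{\max\Lambda}$ in $h$.

By Descartes' rule, a nonzero $h\in W$ has at most $2N$ positive zeros. Therefore

$$h\mapsto\big(h(1),h'(1),\dots,h^{(2N)}(1)\big)\ \text{ is a bijection from }W\text{ to }\mathbb R^{2N+1}. \tag{8}$$

Choose $h_0\in W$ with $h_0(1+t)=t^{2N}(1+O(t))$. By Descartes' rule again, $h_0$ has no other positive zero, and its $2N+1$ coefficients are nonzero and alternate in sign. It is positive on $(0,\infty)\setminus\{1\}$, so its leading coefficient is positive. Its even powers thus have positive coefficients and its odd powers negative ones, which gives $h_0(t)>0$ for $t\le0$ as well. We conclude that

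$$H_{h_0}>0\ \text{ at every zero of }F\text{ that is not a multiple of }X(1). \tag{9}$$

**Step 3: prescribing the zeros near $X(1)$.** For small $t,s\in\mathbb R$, small $Y\in\mathcal N$, and $h$ near $h_0$, consider the analytic function

$$\Phi(t,Y;s,h)=(F+sH_h)\big(X(1+t)+Y\big).$$

When $s=0$, it has the minimum value 0 at $Y=0$. By Step 1 and the implicit function theorem, there is a ball $B\subset\mathcal N$ about the origin with the following property. For $(t,s,h)$ near $(0,0,h_0)$, the function $\Phi$ is strictly convex in $Y\in B$ and has an analytic minimizer $Y(t,s,h)\in B$, with $Y(t,0,h)=0$.

The minimum value vanishes at $s=0$, so it equals $s\,\phi(t,s,h)$ for an analytic function $\phi$. Differentiating it in $s$ at $s=0$ gives $\phi(t,0,h)=h(1+t)$. By Weierstrass preparation, there is $r_0>0$ such that, for $|t|<r_0$ and $(s,h)$ near $(0,h_0)$,

$$\phi(t,s,h)=U(t,s,h)\Big(t^{2N}+\sum_{i<2N}c_i(s,h)t^i\Big),\qquad U>0,\quad c(0,h_0)=0. \tag{10}$$

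Differentiate (10) with respect to $h$ at $(s,h)=(0,h_0)$, in a direction $\dot h\in W$. This gives

$$\sum_{i<2N}\dot c_it^i\equiv\frac{\dot h(1+t)}{U(t,0,h_0)}\pmod{t^{2N}}.$$

By (8), the map $\dot h\mapsto\dot c$ is onto $\mathbb R^{2N}$. The implicit function theorem then provides an analytic map $\hat h(s,c)$ near $(0,0)$ with

$$\hat h(0,0)=h_0,\qquad c\big(s,\hat h(s,c)\big)=c.$$

**Step 4: the collision.** Let

$$\mathcal C=\{\beta(X(1+t)+Y)\mid\beta>0,\ |t|<r_0,\ Y\in B\},$$

and adjoin $-\mathcal C$ to it if $d$ is even. By the inverse function theorem, $\mathcal C$ contains an open cone about $X(1)$. Let $\Sigma$ be the closure of the set of unit vectors outside $\mathcal C$. On this compact set, $F\ge0$, and $H_{h_0}>0$ wherever $F=0$, by (9). Hence

$$F+sH_h>0\ \text{ on }\Sigma,\ \text{ for all small }s>0\text{ and all }h\text{ near }h_0. \tag{11}$$

Fix small $s>0$ and $r\in(0,r_0)$. For $\zeta\in\Omega$, let $c_\zeta$ collect the lower-order coefficients of the real polynomial $\prod_{j=1}^N(t-\zeta_j)(t-\bar\zeta_j)$, and put $h_\zeta=\hat h(s,c_\zeta)$. Let $z_\zeta$ be the tensor of the form $\operatorname{tr}X^d-sH_{h_\zeta}(u)$, and define

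$$u_\zeta(t)=X(1+t)+Y(t,s,h_\zeta),\qquad a_\zeta(t)=\big(u_\zeta(t)/\|u_\zeta(t)\|\big)^{\otimes d}.$$

Condition 1 of Definition 8 holds by analyticity.

For condition 2, note that every unit vector $u$ satisfies

$$1-\langle z_\zeta,u^{\otimes d}\rangle=(F+sH_{h_\zeta})(u).$$

Outside $\mathcal C$, this is positive by (11). Inside $\mathcal C$, it is a positive multiple of $\Phi$, and (10) gives

$$\Phi(t,Y;s,h_\zeta)\ge s\,U(t,s,h_\zeta)\prod_{j=1}^N|t-\zeta_j|^2,$$

with equality exactly at $Y=Y(t,s,h_\zeta)$. So $\langle z_\zeta,u^{\otimes d}\rangle\le1$, with equality exactly at the atoms $a_\zeta(\zeta_j)$ with $\zeta_j$ real. It remains to check the negated atoms. For odd $d$, they are already of the form $u^{\otimes d}$. For even $d$, we have $\operatorname{tr}X^d\ge0$, so $\langle z_\zeta,-u^{\otimes d}\rangle\le s|H_{h_\zeta}(u)|<1$ when $s$ is small.

For condition 3, pair the derivatives of $X(1+t)^{\otimes d}$ at $t=0$ with the tensors of the forms $H_h$. The results are the numbers $h^{(i)}(1)$, so by (8) the derivatives of orders $0,\dots,2N$ are independent. Dividing by the smooth positive function $\|X(1+t)\|^d$ changes these derivatives by an invertible triangular transformation. As $s\to0$, the derivatives of $u_0(t)$ at $t=0$ converge to those of $X(1+t)$. Independence therefore persists for small $s$.

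Proposition 9 now applies. The largest admissible $\ell$ is $(1+o(1))\sqrt{n/2}$, which gives the stated asymptotics for $N$. This proves Theorem 11. ∎

**Proof of Corollary 12.** (a) The tensors of cardinality at most $K$ form a finite union of polynomial images of $\mathbb R^{Kn}$, one for each choice of signs. A convex cone within this set has dimension at most $Kn<N$, so Theorem 11 applies.

For the upper bound, write a form as a sum of at most $n^{d-2}$ terms, each a monomial of degree $d-2$ times a quadratic form. Diagonalize each quadratic form. This leaves at most $n^{d-1}$ products of $d$ linear forms. By polarization, each product is a linear combination of $2^{d-1}$ powers of linear forms.

(b) Apply Theorem 11 to the blind identifier that maps $z$ to the span of the first $T$ outputs of the rule on the constant input $z,\dots,z$. Then let the oracle repeat one of the failing points $T$ times. ∎

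## G Proof of Proposition 13

Measure distances in the seminorm $\|M\cdot\|$. As $y\to y^*$, the radius $\rho$ tends to $\rho^*=\lambda^2/(10\|y^*\|)>0$. Since $\lambda\le\|y^*\|$, we have $\rho^*\le\lambda/10$.

We claim that, for $y$ near $y^*$, every exposed atom is within distance $\rho$ of a chosen atom. Suppose that some $a^*\in\mathcal E(z^*)$ is not. Then $a^*$ is eligible at every step, so $k$ atoms are chosen, and each satisfies $\langle a_j,M^*y\rangle\ge\langle a^*,M^*y\rangle$. It follows that

$$\langle a_j,z^*\rangle\ge\lambda-2\|y-y^*\|.$$

By compactness of $\mathcal A$, each $a_j$ is within distance $\rho^*/3$ of $\mathcal E(z^*)$ once $y$ is close enough to $y^*$. The $k+1$ atoms $a_1,\dots,a_k,a^*$ are at mutual distances at least $\rho>2\rho^*/3$. Yet each is within $\rho^*/3$ of a set of at most $k$ points, which is impossible.

Now replace each atom in the representation of $x^*$ by a chosen atom within distance $\rho$. This gives a point $x^*-h$ of the returned cone with $\|Mh\|\le\rho$ and $\langle z^*,h\rangle\le\|y^*\|\rho$. As $y\to y^*$, the resulting misfit bound from Lemma 4 tends to a value at most

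$$\alpha+\lambda^2\big(-\tfrac14+\tfrac3{20}+\tfrac9{400}\big)<\alpha.\qquad∎$$
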